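# Multilevel Decision Potential Surface: The Optimal Cost of Constructing an LLM's Decision Boundary across Prompts and Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

The decision potential surface (DPS) of a large language model (LLM) records, at each prompt, the squared log-likelihood gap between the two most likely responses. Its zero set is the decision boundary. The existing estimator, $K$-DPS, spends $K$ generations on each prompt separately. We determine what the *entire* surface costs at the same probability resolution $1/K$. Consider any prompt space of bounded doubling dimension on which the next-token log-odds are $L$-Lipschitz. We prove that the optimal number of generations for recovering the gap to within $\eta$ nats is $\Theta(KM(\rho))$, where $M$ is the packing number and $\rho=\min\{\eta,1/\sqrt{\log K}\}/L$. Neither the output length nor the vocabulary size enters. A deterministic construction, *Multilevel DPS*, attains this cost, while plain sampling at preselected prompts cannot. We then fix the prompt and let the temperature range over $[T_0,T_1]$. With no smoothness assumption, we show that the largest number of resolvable decision regions and the optimal deterministic cost of exact construction are both $(1/e+o(1))K\log K\log(T_1/T_0)$.

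## 1 Introduction

The decision boundary of an LLM is the set of prompts at which two responses tie for the highest probability. Liang et al. (2025) describe it as the zero level set of the *decision potential surface*. They estimate the height of this surface at a prompt by drawing $K$ responses and comparing the best two.

Their guarantees concern one prompt at a time. A surface over a dataset therefore costs $K$ generations per prompt, and the values between prompts are interpolated without a guarantee. Nearby prompts should be able to share work, but there are two obstacles. Small changes in the logits accumulate along a long response. There are also up to $V^{N_r}$ decision regions, for vocabulary size $V$ and output length $N_r$, and any of them might appear between the prompts that were examined. This leads to our question: **how many generations does the whole surface cost?**

We answer it up to a factor that depends only on the dimension of the prompt space. Two observations drive the result. First, a response of probability at least $1/K$ has total surprisal at most $\log K$, however long it is. We deduce that all prompts within distance $1/(L\sqrt{\log K})$ of a point share one list of $O(K)$ candidates. Second, likely prefixes are few. We can afford to evaluate them on fine grids of prompts, and to leave the many unlikely prefixes to coarse grids.

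Our results are the following.

- We determine the largest number of decision regions visible at resolution $1/K$. On a fixed $d$-dimensional cube it has order $K(\log K)^{d/2}$.
- We give *Multilevel DPS*, which approximates the surface at all prompts simultaneously. On every doubling prompt space, we prove a matching lower bound against all adaptive randomized algorithms.
- We solve both problems along the temperature axis, with the sharp constant $1/e$. This also corrects the statement of Liang et al. (2025) that temperature leaves the decision boundary unchanged.

## 2 Related Work

**Decisions of LLMs.** Our starting point is the work of Liang et al. (2025). At a single prompt, likely responses can be found exactly by pruning unlikely prefixes (de la Higuera and Oncina 2013; Stahlberg and Byrne 2019), and we use the same pruning. Meyer et al. (2026) bound the number of greedy outputs of a transformer by packing its inputs at the scale of numerical precision. Rege (2026) separates sampling from prefix control at a fixed prompt by hiding information behind an unlikely prefix. Our lower bounds use the same indistinguishability principle. Our separation, however, concerns responses of probability at least $1/K$ and comes from varying the prompt. Token-level temperature is known to differ from tempering the sequence distribution (Shih, Sadigh, and Ermon 2023; Kempton and Burrell 2025; Mattei and Loureiro 2026). We determine how often it can change the decision.

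**Universal Coding.** Counting sequences that are likely under some member of a family is closely related to the sum of Shtarkov (1987), where the exponent $d/2$ is classical (Rissanen 1996). Cesa-Bianchi and Lugosi (2001) bound this sum by chaining, and Wu et al. (2022) treat Lipschitz classes. Their bounds for parametric classes grow with the sequence length. The closest precedent for our count is the $\frac d2\log\log K$ term in variable-to-fixed coding, which Iri and Kosut (2017) establish for memoryless exponential families with probabilities bounded away from $0$ and $1$. We allow arbitrary dependence on the prefix and arbitrarily many nearly deterministic tokens. Our use of several grids is in the spirit of multilevel Monte Carlo (Heinrich 2001). We know of no earlier optimal bound for constructing a DPS over a family of prompts or temperatures.

## 3 Decision Regions at Finite Resolution

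### 3.1 Resolvable Prompts

Responses are the leaves of a known finite prefix tree with at least two leaves. This covers fixed-length generation and generation with an end token. At an internal node $u$, a model $f$ gives each available token $a$ a positive probability $P_f(a\mid x,u)$. We write $P_f(u\mid x)$ for the product of these probabilities along the path to $u$. Logarithms are natural.

Let $p_1(x)\ge p_2(x)$ be the two largest response probabilities. The *margin* is $\Delta_f(x)=\log(p_1(x)/p_2(x))$, and the decision potential is $\Phi_f^\infty=\Delta_f^2$.

**Definition 3.1 (Resolution $1/K$).** A prompt is *resolvable* if $p_2(x)\ge1/K$. A response has a *resolvable decision region* if it is the unique most likely response at some resolvable prompt. The *clipped margin* is

$$\bar\Delta_f(x)=\log\frac{\max\{p_1(x),1/K\}}{\max\{p_2(x),1/K\}}.$$

Up to constants, resolvable prompts are those at which $K$ samples are likely to contain both leading responses. At these prompts $\bar\Delta_f=\Delta_f$.

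**Assumption 3.2 (Admissible Models).** The prompt space $(\mathcal X,\operatorname{dist})$ is a compact metric space in which every closed ball is covered by $2^d$ closed balls of half the radius, for an integer $d\ge1$. For every internal node $u$ and available tokens $a,b$, the function

$$x\mapsto\log\frac{P_f(a\mid x,u)}{P_f(b\mid x,u)}$$

is $L$-Lipschitz.

The space may be a finite dataset or a continuum of soft prompts. A set is *$r$-separated* if its pairwise distances exceed $r$. An *$r$-net* is a maximal such set, so every point lies within $r$ of it. Let $M(r)$ be the largest size of an $r$-separated subset of $\mathcal X$.

Throughout, $K\ge8$ and $0<\eta\le1/8$. The positive constants $c_d,C_d,K_d$ depend only on $d$ and may change between occurrences. A tree is *binary* if each node has at most two children.

### 3.2 The Number of Decision Regions

**Theorem 3.3 (Number of Resolvable Regions).** *Let $r=1/(L\sqrt{\log K})$.*

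*(i) In every admissible model, at most $C_dKM(r)$ responses reach probability $1/K$ anywhere on $\mathcal X$.*

*(ii) If $\mathcal X$ has no isolated points and $K\ge K_d$, some admissible model on a binary tree has at least $c_dKM(r)$ resolvable decision regions.*

The two parts are proved in Appendices A.2 and A.5.

## 4 Multilevel Decision Potential Surface

Theorem 3.3 says that the candidates are few. We must still find them and compare them at every prompt. Section 4.1 gives the construction, Section 4.2 shows that it is optimal, and Section 4.3 treats plain sampling.

### 4.1 Construction

**Definition 4.1 (Rollout).** In one *rollout*, an algorithm chooses a prompt and walks from the root to a leaf. At each node it reads the next-token distribution and then selects a token by any rule.

One sample of $K$-DPS is one rollout. Scoring one given response at one prompt is also one rollout, so all uses of the model are charged.

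Set

$$\rho=\frac1L\min\Big\{\eta,\frac1{\sqrt{\log K}}\Big\},\qquad \rho_s=\frac{\rho}{16(s+1)^2},\qquad \theta=\frac1{eK}.$$

For each integer $s\ge0$, fix a $\rho_s$-net $G_s$ and a nearest-point map $\pi_s:\mathcal X\to G_s$.

**Definition 4.2 (Multilevel DPS).** Define $\hat P(u\mid x)$ from the root downward, starting with the value $1$. If $\hat P(u\mid x)\ge\theta$, the *level* of $u$ at $x$ is

$$s=\big\lfloor\log(\hat P(u\mid x)/\theta)\big\rfloor,$$

and its children receive the values

$$\hat P(ua\mid x)=\hat P(u\mid x)\,P_f(a\mid\pi_s(x),u).$$

If $\hat P(u\mid x)<\theta$, its children receive the value $0$. Let $\hat\Delta(x)$ be the clipped margin computed from these values at the leaves. The *Multilevel DPS* is $\hat\Delta^2$.

Each token thus borrows its probability from a nearby grid prompt, and the grid becomes coarser as the prefix becomes less likely.

### 4.2 Optimal Cost

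**Theorem 4.3 (Uniform Error and Cost).** *For every admissible model, a deterministic algorithm determines the function $\hat\Delta$ with at most $C_dKM(\rho)$ rollouts, and*

$$\sup_{x\in\mathcal X}|\hat\Delta(x)-\bar\Delta_f(x)|\le\eta.$$

At every resolvable prompt, the error in the potential is therefore at most $\eta(2\Delta_f(x)+\eta)$. This has the form of the local candidate-set bound of Liang et al. (2025). Here it holds with certainty, including at prompts that were never queried.

**Theorem 4.4 (Matching Lower Bound).** *For every prompt space in Assumption 3.2 and every $K\ge K_d$, there is a binary tree with the following property. Suppose an adaptive randomized algorithm uses at most $Q$ rollouts. Suppose that, for each admissible model on this tree and each resolvable $x$, its estimate of $\Delta_f(x)$ has error at most $\eta$ with probability at least $2/3$. Then*

$$Q\ge c_dKM(\rho).$$

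Appendices A.3 and A.4 contain the proofs. The packing numbers of a cube give the following special case.

**Corollary 4.5 (Cost on a Cube).** *On the Euclidean cube $[0,1]^d$, for $K\ge K_d$, the optimal worst-case number of rollouts is*

$$\Theta_d\Big(K\big(1+L/\eta+L\sqrt{\log K}\big)^d\Big).$$

The term $L\sqrt{\log K}$ pays for discovering the candidates, and $L/\eta$ pays for comparing them. Accuracy can be improved down to $\eta=1/\sqrt{\log K}$ without changing the order of the cost.

### 4.3 A Variant with Plain Sampling

Call an algorithm *passive* if it chooses all its prompts before seeing any output and each rollout is an ordinary sample from the model. It may read every next-token distribution that it visits. This class contains $K$-DPS followed by any interpolation rule.

**Theorem 4.6 (Cost of Passive Sampling).** *Let $\rho'=\min\{\eta,1/\log K\}/L$. For passive algorithms, Theorem 4.4 holds with the stronger conclusion $Q\ge c_dKM(\rho')$. Conversely, for $0<\delta<1$, a passive algorithm with*

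$$C_dKM(\rho')\log\big(KM(\rho')/\delta\big)$$

*rollouts attains the uniform error bound of Theorem 4.3 with probability at least $1-\delta$.*

The proof is in Appendix A.6. On a cube with $L$ and $\eta$ fixed, passive sampling needs $\Omega(K(\log K)^d)$ rollouts, while the optimum is $\Theta(K(\log K)^{d/2})$.

## 5 Decision Potential along the Temperature Axis

We now fix a prompt with arbitrary finite logits $z_{u,a}$, and let

$$P_T(a\mid u)\propto e^{z_{u,a}/T},\qquad T\in[T_0,T_1],\quad 0<T_0<T_1.$$

Definition 3.1 applies with $T$ in place of $x$, and Assumption 3.2 is dropped. A next-token distribution read at one temperature determines that distribution at every temperature.

The proposition "Monotonicity under Temperature" of Liang et al. (2025) asserts that the order of responses does not depend on $T$. This is true for one-token responses. For longer responses, the softmax normalizers depend on the prefix and do not cancel. The next theorem measures how much can change.

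**Theorem 5.1 (Sharp Temperature Law).** *Let $W=\log(T_1/T_0)$. Let $R_K$ be the largest number of resolvable decision regions on $[T_0,T_1]$, over all trees and logits. Let $Q_K$ be the optimal worst-case number of rollouts with which a deterministic algorithm finds the exact margin at every resolvable temperature. Then*

$$R_K,\ Q_K\le\frac{K}{1-1/\log K}\Big(1+\frac We\log(K\log K)\Big).$$

*For fixed $T_0,T_1$, as $K\to\infty$,*

$$R_K\sim Q_K\sim\frac1e\,K\log K\,\log\frac{T_1}{T_0}.$$

*Binary trees attain both asymptotics.*

The proof is in Appendix A.7. The extremal model only repeats one token until it stops, with a preference for continuing that slowly decays. For $K=2{,}500$ and $T\in[0.5,1]$, the explicit bounds in the proof place $R_K$ between $4{,}300$ and $10{,}100$. In its effect on the region count, temperature acts like two prompt dimensions.

## 6 Conclusion

We determined the optimal cost of constructing an entire decision potential surface at resolution $1/K$. It is $K$ times a packing number across prompts, and $(1/e+o(1))K\log K$ per unit of log-temperature.

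These are worst-case results about model calls with exact next-token probabilities, and they do not bound the remaining computation. The prompt results require a known metric and Lipschitz bound, and their constants grow quickly with $d$. The extremal models are explicit autoregressive distributions. We have not measured how close trained LLMs come to them.

## A Proofs

Rescale the metric so that $L=1$. Write $\ell=\log K\ge2$, $r=\ell^{-1/2}$ and $\sigma(t)=1/(1+e^{-t})$, and drop the subscript $f$. An *antichain* is a set of nodes none of which is a prefix of another.

### A.1 Preliminaries

A ball of radius $\epsilon/2$ contains at most one point of an $\epsilon$-separated set $\Lambda$. Iterating the doubling property therefore gives, for $R\ge\epsilon$,

$$|\Lambda\cap B(x,R)|\le(4R/\epsilon)^d,\qquad M(\epsilon)\le(4R/\epsilon)^dM(R).\tag{1}$$

Summing over shells of width $\epsilon$ gives

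$$\sum_{w\in\Lambda}e^{-\operatorname{dist}(x,w)/(4\epsilon)}\le\sum_{k\ge1}(4k)^de^{-(k-1)/4}\le C_d.\tag{2}$$

**Lemma A.1 (Change of Prompt).** *Let $\operatorname{dist}(x,x')\le\epsilon\le1$.*

*(a) If $p$ and $p'$ are the next-token distributions at one node under $x$ and $x'$, then*

$$|\log p'_a-\log p_a|\le2\epsilon(1-p_a).$$

*(b) If $0<\lambda\le1/\epsilon$ and $\kappa=\lambda^2\epsilon^2$, then every antichain $U$ satisfies*

$$\sum_{u\in U}P(u\mid x')^\lambda P(u\mid x)^{1-\lambda+\kappa}\le1.$$

*Proof.* Fix a token $a$ and put $g_b=\log(p'_b/p_b)-\log(p'_a/p_a)$. Then $g_a=0$, $|g_b|\le\epsilon$ and $p'_b/p_b=e^{g_b}/\mathbb E_pe^g$. By Jensen's inequality and $\log t\le t-1$,

$$-\epsilon(1-p_a)\le\log\mathbb E_pe^g\le(e^\epsilon-1)(1-p_a).$$

Since $e^\epsilon-1\le2\epsilon$, this proves (a).

For (b), take $a$ to be a most likely token under $p$. Use $e^t\le1+t+t^2$ for $|t|\le1$ in the numerator and Jensen's inequality in the denominator:

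$$\sum_bp_b(p'_b/p_b)^\lambda=\frac{\mathbb E_pe^{\lambda g}}{(\mathbb E_pe^g)^\lambda}\le e^{\lambda^2\mathbb E_pg^2}\le e^{\kappa(1-p_a)}\le p_a^{-\kappa}.$$

As $p_b\le p_a$, the weights $(p'_b)^\lambda p_b^{1-\lambda+\kappa}$ sum to at most $1$ at every node. By induction on the depth, their path products sum to at most $1$ over any antichain. ∎

### A.2 Proof of Theorem 3.3(i)

**Lemma A.2 (Local Count).** *Let $\tau\ge K^{-2}$, and let $B$ be a ball of radius $r$. Suppose each node $u$ of an antichain $U$ has $P(u\mid x_u)\ge\tau$ for some $x_u\in B$. Then $|U|\le C_d/\tau$.*

*Proof.* **Step 1: Assigning a scale.** For $j\ge0$, take a $(2^{-j}r/4)$-net $F_j$ of $B$. By (1), $|F_j|\le2^{(j+4)d}$. Put

$$\tau_j=\tau\exp(-1-2^{-j/2}),$$

so that $\tau_j\ge e^{-2}\tau\ge K^{-3}$.

For $u\in U$, let $x_j\in F_j$ be nearest to $x_u$. Then $x_j\to x_u$ and $\operatorname{dist}(x_j,x_{j-1})\le2^{-j}r$. Since $\tau_j\le\tau/e$, continuity gives a first index $j$ with $P(u\mid x_j)\ge\tau_j$. Assign $u$ to that index.

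**Step 2: Counting at each scale.** At a fixed prompt, the probabilities of an antichain sum to at most $1$. Hence at most $e^2|F_0|/\tau$ nodes have index $0$.

Fix $j\ge1$ and a pair $(x_{j-1},x_j)$ that occurs. Apply Lemma A.1(b) with $\epsilon=2^{-j}r$ and $\lambda=2^j$. Then $\kappa=1/\ell$ and $1-\lambda+\kappa<0$. A node with this index and pair has $P(u\mid x_j)\ge\tau_j$ and $P(u\mid x_{j-1})<\tau_{j-1}$. It therefore contributes at least

$$\tau_j^\lambda\tau_{j-1}^{1-\lambda+\kappa}=\tau_{j-1}^{1+\kappa}e^{(\sqrt2-1)2^{j/2}}\ge e^{-5}\tau\,e^{(\sqrt2-1)2^{j/2}}$$

to a sum bounded by $1$. Summing over indices and pairs,

$$|U|\le\frac{e^2\,2^{4d}}\tau+\frac{e^5}\tau\sum_{j\ge1}2^{2(j+4)d}e^{-(\sqrt2-1)2^{j/2}}\le\frac{C_d}\tau.\qquad∎$$

To obtain Theorem 3.3(i), cover $\mathcal X$ by $M(r)$ balls of radius $r$. In each ball, apply the lemma with $\tau=1/K$ to the leaves that reach this probability there. ∎

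### A.3 Proof of Theorem 4.3

**Step 1: Error along a path.** Fix $x$ and a node $u$ with $\hat P(u\mid x)>0$. Levels do not increase along the path to $u$, so the tokens emitted from nodes of level $s$ are consecutive. Let $q_1,\dots,q_m$ be their borrowed probabilities. The first and last emitting nodes have the same level, so $q_1\cdots q_{m-1}>1/e$. Using $1-q\le-\log q$ for these tokens and $1-q_m\le1$, we get $\sum_i(1-q_i)\le2$. Lemma A.1(a) now gives

$$|\log\hat P(u\mid x)-\log P(u\mid x)|\le4\sum_{s\ge0}\rho_s=\frac{\pi^2}{24}\rho\le\frac\eta2.\tag{3}$$

**Step 2: Error of the margin.** A leaf with $\hat P=0$ has an ancestor with $0<\hat P<\theta$. By (3), the true probability of that leaf is less than $e^{\eta/2}\theta<1/K$. Thus $\log\max\{\hat P,1/K\}$ and $\log\max\{P,1/K\}$ differ by at most $\eta/2$ at every leaf. The same holds for their largest values and for their second largest values. This proves the error bound.

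**Step 3: The distributions that are needed.** For $z\in G_s$, let $E_{s,z}$ be the set of internal nodes that have level $s$ at some $x$ with $\pi_s(x)=z$. To determine $\hat P$, it suffices to read $P(\cdot\mid z,u)$ for all $s$, $z$ and $u\in E_{s,z}$.

Let $\bar E_{s,z}$ consist of these nodes and their ancestors. Let $U_{s,z}$ be the antichain of nodes in $\bar E_{s,z}$ with no child in $\bar E_{s,z}$. Each $u\in U_{s,z}$ belongs to $E_{s,z}$, so by (3) it has probability at least $e^{s-2}/K$ at some prompt within $\rho_s\le r$ of $z$. Lemma A.2 and (1) give

$$\sum_s\sum_{z\in G_s}|U_{s,z}|\le\sum_{s\ge0}\big(64(s+1)^2\big)^dM(\rho)\,C_dKe^{2-s}\le C_dKM(\rho).\tag{4}$$

**Step 4: Reading them with $|U_{s,z}|$ rollouts.** Process the levels in decreasing order, starting from the level $\lfloor\ell+1\rfloor$ of the root. Suppose all levels above $s$ are finished. We claim that membership of a node $v$ in $\bar E_{s,z}$ can be decided once its proper ancestors have been read at $z$.

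Fix $x$ with $\pi_s(x)=z$. If the subtree at $v$ contains an internal node of level $s$ at $x$, a shallowest such node is either $v$ or has a parent of level above $s$. We can test the first case by following the path toward $v$, stopping if it falls below level $s$. The finished levels determine the second case. Only finitely many tests are needed, because $\hat P(\cdot\mid x)$ depends on $x$ only through the finitely many points $\pi_{s'}(x)$. This proves the claim.

While $\bar E_{s,z}$ has a node unread at $z$, the claim lets us identify a shallowest one. Start a rollout at $z$, walk to that node, and keep moving to a child in $\bar E_{s,z}$ while one exists. Then finish arbitrarily. Each such rollout reads a new element of $U_{s,z}$, so (4) bounds their total number. ∎

### A.4 Proof of Theorem 4.4

**Step 1: A testing principle.** Suppose $x$ is resolvable in two admissible models whose margins at $x$ differ by more than $2\eta$. Run the algorithm on both with the same randomness. With probability at least $1/3$ both runs are correct, and then their outputs differ. The runs agree until they read a distribution on which the models differ. Such a read therefore has probability at least $1/3$.

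It follows that if one model has $H$ such alternatives, and each rollout can reveal a difference from at most one of them, then $Q\ge H/3$.

Call $u$ a *tie node at $w$* if it is followed by one final fair bit, $\mu=P(u\mid w)\ge4/K$, and no leaf has probability above $\mu/2$ at $w$. Then $w$ is resolvable and has margin $0$. Now change the log-odds of this bit at $w$ to $b\in(0,1]$. The new values satisfy $p_1=\mu\sigma(b)$ and $\mu/4\le p_2\le\mu/2$. So $w$ remains resolvable, and its margin is at least

$$\log(2\sigma(b))=\frac b2-\log\cosh\frac b2\ge\frac b2-\frac{b^2}8\ge\frac{3b}8.\tag{5}$$

Taking $b=8\eta$ produces a valid alternative.

**Step 2: The bound $Q\ge c_dKM(\eta)$.** Choose $n$ with $4/K\le2^{-n}<8/K$, and let the model emit $n+1$ fair bits. Every node $u$ of depth $n$ is a tie node at every prompt.

Take a $16\eta$-separated set of size $M(16\eta)$. For each $u$ and each $w$ in this set, form an alternative whose log-odds at $u$ are $(8\eta-\operatorname{dist}(x,w))_+$. A rollout visits one such $u$, and its prompt is within $8\eta$ of at most one such $w$. Hence $Q\ge KM(16\eta)/24\ge c_dKM(\eta)$, by (1).

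Since $\rho=\min\{\eta,r\}$, it remains to construct a tree on which $Q\ge c_dKM(r)$.

**Step 3: A prefix that locates the prompt.** Let $\Lambda$ be an $r$-separated set of size $M(r)$, and let $\mathcal C$ be a $1$-net. Partition $\Lambda$ into sets $\Lambda_c\subseteq B(c,1)$, for $c\in\mathcal C$.

The first token is an element $c\in\mathcal C$, with logit $-\operatorname{dist}(x,c)/2$. Its log-odds are $1$-Lipschitz. By (2), the token $c$ has probability at least $c_d$ at every point of $\Lambda_c$.

The next tokens use the colored nets of Assouad (1983). For each $j\ge0$ with $r_j=2^jr<2$, take an $(r_j/4)$-net. By (1), it can be colored greedily with $D=64^d$ colors so that points of one color are more than $4r_j$ apart. Define the $1$-Lipschitz functions

$$\phi_{j,i}(x)=\min\{r_j,\ \operatorname{dist}(x,\text{color class }i)\},$$

where the distance to an empty class is infinite. For each pair $(j,i)$, emit $n_j=\lceil\ell2^{-j}/(8D)\rceil$ independent bits with log-odds $\phi_{j,i}(x)$.

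For $K\ge K_d$, the number of bits is at most $\ell/4+D(2+\log_2\ell)\le\ell/2$. Since $|\mathcal C|\le M(r)$, there are at most $M(r)\sqrt K$ resulting prefixes $v=(c,\omega)$, where $\omega$ is the bit string.

**Step 4: The prefix laws overlap little.** Let $R_w$ be the law of $\omega$ at prompt $w$, and put

$$\mathrm{BC}(w,w')=\sum_\omega\sqrt{R_w(\omega)R_{w'}(\omega)}.$$

This quantity factors over the bits. A bit with log-odds $t,t'\in[0,2]$ at the two prompts contributes at most

$$1-\tfrac12\big(\sqrt{\sigma(t)}-\sqrt{\sigma(t')}\big)^2\le e^{-c_0(t-t')^2},$$

for an absolute constant $c_0>0$.

Distinct $w,w'\in\Lambda_c$ satisfy $r_j<\operatorname{dist}(w,w')\le2r_j$ at one of our scales. Take a point of the $j$-th net within $r_j/4$ of $w$, and let $i$ be its color. Its distance from $w'$ lies between $3r_j/4$ and $9r_j/4$. Every other point of color $i$ is more than $7r_j/4$ from $w'$. Hence $\phi_{j,i}(w')-\phi_{j,i}(w)\ge r_j/2$, and

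$$\mathrm{BC}(w,w')\le e^{-c_0n_jr_j^2/4}\le e^{-c_02^j/(32D)}.$$

For a given $w$, at most $2^{(j+3)d}$ points $w'$ occur at scale $j$. Thus $\sum_{w'\in\Lambda_c}\mathrm{BC}(w,w')\le C_d$.

For nonempty $\Lambda_c$, with $w,w'$ ranging over $\Lambda_c$, the Cauchy–Schwarz inequality gives

$$|\Lambda_c|\le\sum_\omega\sqrt{\max_wR_w(\omega)}\sum_w\sqrt{R_w(\omega)}\le\Big(\sum_\omega\max_wR_w(\omega)\Big)^{1/2}\Big(\sum_{w,w'}\mathrm{BC}(w,w')\Big)^{1/2}.$$

So $\sum_\omega\max_wR_w(\omega)\ge c_d|\Lambda_c|$. Put $m_v=\max_{w\in\Lambda}P(v\mid w)$. Including the first token and summing over $c$ yields

$$\sum_vm_v\ge c_dM(r).\tag{6}$$

**Step 5: Producing tie nodes.** Let $\mu=4/K$. Below each $v$, attach $\lfloor m_v/\mu\rfloor$ children of conditional probability $\mu/m_v$, each followed by a final fair bit. Split any remaining conditional mass equally between two leaves. None of these conditional probabilities depends on the prompt.

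The remaining mass is less than $\mu/m_v$. Hence every leaf has probability at most $\mu/2$ at every $w\in\Lambda$. Each attached child $u$ of $v$ is therefore a tie node at a prompt $w_u\in\Lambda$ attaining $m_v$. By (6), for $K\ge K_d$, the number of these nodes is at least

$$\frac K4\sum_vm_v-M(r)\sqrt K\ge c_dKM(r).$$

For each of them, form an alternative by changing its log-odds to the constant $8\eta$. A rollout visits at most one of these nodes, so Step 1 gives $Q\ge c_dKM(r)$.

**Step 6: Making the tree binary.** Replace each choice among several tokens by a sequence of binary choices with the same overall law. The new log-odds have the form $\log(p(I)/p(I'))$ for sets of tokens $I,I'$. At another prompt with distribution $p'$, both $p'(I)/p(I)$ and $p'(I')/p(I')$ lie between $\min_ap'_a/p_a$ and $\max_ap'_a/p_a$. The new log-odds are therefore $1$-Lipschitz, and the tie nodes are unchanged. ∎

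### A.5 Proof of Theorem 3.3(ii)

Apply Steps 3–6 of Appendix A.4 to the metric $\operatorname{dist}/2$. In the original metric, this gives a binary model with $\frac12$-Lipschitz log-odds and a $2r$-separated set $\Lambda$. It has at least $c_dKM(2r)$ tie nodes, which is at least $c_dKM(r)$ by (1), after changing $c_d$.

On each ball $B(w,r/2)$ with $w\in\Lambda$, replace every nonconstant log-odds function by its value at $w$. Points in balls centered at distinct $w,w'$ are at least $\operatorname{dist}(w,w')/2$ apart. Each modified function $\phi$ is therefore $1$-Lipschitz on the union of the balls. Extend it to $\mathcal X$ by McShane's formula $\inf_{x'}\{\phi(x')+\operatorname{dist}(x,x')\}$, with $x'$ ranging over that union. Now $u$ is a tie node throughout $B(w_u,r/2)$.

Since $\mathcal X$ has no isolated points, we can choose distinct points $x_u\in B(w_u,r/2)$. Let $\zeta\in(0,1]$ be smaller than their pairwise distances, and give the final bit at $u$ the log-odds $(\zeta-\operatorname{dist}(x,x_u))_+$. At $x_u$, only this bit changes. By (5), $x_u$ is resolvable and a child of $u$ is its unique most likely response. These responses are distinct. ∎

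### A.6 Proof of Theorem 4.6

**Part I: Lower bound.** Use the tree of Step 2 in Appendix A.4. That step already gives $Q\ge c_dKM(\eta)$, so it remains to show $Q\ge c_dKM(1/\ell)$.

Fix a node $u$ of depth $n$ and a $(1/\ell)$-separated set $\Lambda$ of size $M(1/\ell)$. For $w\in\Lambda$, define a model $f_w$ in which each token on the path to $u$ has log-odds $-\operatorname{dist}(x,w)$ against its sibling. All other bits are fair, so $u$ is a tie node at $w$. Since $1+e^t\ge2e^{t/2}$, and $n\ge\ell/2$ for $K\ge K_d$,

$$P_{f_w}(u\mid x)\le\frac8K\,e^{-\ell\operatorname{dist}(x,w)/4}.$$

By (2), these probabilities sum over $w$ to at most $C_d/K$ at every $x$.

By the testing principle, a run on $f_w$ must visit $u$ with probability at least $1/3$. The law of the chosen prompts does not depend on $w$. A union bound over the rollouts, summed over $w$, gives $|\Lambda|/3\le C_dQ/K$.

**Part II: Upper bound.** Use Definition 4.2 with $\min\{\eta,1/\ell\}$ in place of $\eta$, so that $\rho=\rho'$. Let $u\in U_{s,z}$, and let $x$ witness its membership in $E_{s,z}$. By (3), $P(u\mid x)\ge e^{s-17/16}/K\ge K^{-2}$. Summing Lemma A.1(a) along the path gives

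$$|\log P(u\mid z)-\log P(u\mid x)|\le2\rho_s\log\frac1{P(u\mid x)}\le\frac14.$$

Hence $P(u\mid z)\ge e^{s-2}/K$.

Let $H=C_dKM(\rho')$ be the bound in (4). For each $s\le\ell+1$, draw $\lceil e^{2-s}K\log(H/\delta)\rceil$ samples at every $z\in G_s$. Each node of $U_{s,z}$ is missed with probability at most $\delta/H$. So with probability at least $1-\delta$, all distributions needed for $\hat\Delta$ are read. Summing as in (4) gives the stated cost. ∎

### A.7 Proof of Theorem 5.1

At a fixed temperature, let $S(u)=-\log P(u)$. Let $A(u)$ be the sum of the next-token entropies at the proper ancestors of $u$. The following lemma uses the stopping argument of Garsia (1973).

**Lemma A.3 (Surprisal in Excess of Entropy).** *For every antichain $U$ and every $h>0$,*

$$\sum_{u\in U:\,S(u)\le h}P(u)\,(S(u)-A(u))_+\le\frac he.$$

*Proof.* Sample a path, stopping when it reaches $U$ or a leaf. Let $N$ be the depth of the tree and $(\mathcal F_k)$ the natural filtration. Let $S_k$ be the surprisal after $k$ steps, held constant after stopping. Put $X_k=\min\{S_k,h\}$ for $k\le N$ and $X_{N+1}=h$. Define

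$$Z_k=\sum_{i=1}^k\mathbb E[X_i-X_{i-1}\mid\mathcal F_{i-1}],\qquad Z=Z_{N+1}.$$

Then $Z_k$ is nondecreasing, $\mathbb EZ=h$, and $Z=Z_N+h-X_N$.

Suppose the path stops at $u\in U$ with $S(u)\le h$. Then $X_N=S(u)$. Also $Z_N\le A(u)$, because truncation can only decrease increments. The sum in the lemma is thus at most $\mathbb E(h-Z)_+$, which equals $\mathbb E(Z-h)_+$.

For $b\ge0$, put $g(b)=\mathbb E(Z-b)_+$, and let $\nu$ be the first $k$ with $Z_k>b$. The event $\{\nu=k\}$ lies in $\mathcal F_{k-1}$, so

$$g(b)\le\sum_k\mathbb E\big[(Z-Z_{k-1})\mathbf 1_{\nu=k}\big]=\sum_k\mathbb E\big[(h-X_{k-1})\mathbf 1_{\nu=k}\big]\le h\Pr(Z>b).$$

The function $g$ is Lipschitz, with $g'(b)=-\Pr(Z>b)$ almost everywhere. Hence $g'\le-g/h$, and $g(h)\le g(0)/e=h/e$. ∎

**Step 1: Counting likely nodes.** Put $t=\log(1/T)$, which ranges over an interval of length $W$. Differentiating the softmax shows that $\partial_t\log P_T(a\mid u)$ equals $\log P_T(a\mid u)$ plus the entropy at $u$. Therefore

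$$\partial_tP_T(u)=-P_T(u)\,(S(u)-A(u)).$$

Let $U$ be an antichain whose nodes each reach probability $1/K$ at some temperature. Take $h=\log(K\ell)$ and $\psi_u(t)=(P_T(u)-e^{-h})_+$. The maximum of $\psi_u$ is at most its value at the right endpoint plus $\int(-\psi_u')_+\,dt$. The endpoint values sum to at most $1$. By Lemma A.3, the integrands sum to at most $h/e$ almost everywhere. Thus

$$|U|\Big(\frac1K-\frac1{K\ell}\Big)\le1+\frac{Wh}e.\tag{7}$$

Applying (7) to leaves gives the upper bound on $R_K$.

**Step 2: Exact construction.** Let $E$ be the set of internal nodes that reach probability $1/K$ at some temperature. It is closed under taking ancestors, and membership is determined by the distributions at proper ancestors. As in Step 4 of Appendix A.3, we can read all of $E$ with one rollout for each node of $E$ that has no child in $E$. These nodes form an antichain, so (7) bounds their number.

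We then know, at all temperatures, the probability of every leaf that ever reaches $1/K$. This determines the clipped margin exactly and gives the upper bound on $Q_K$.

**Step 3: The extremal model.** For $K\ge9$, define $\gamma>\log2$ and $q\in(0,1)$ by

$$1+e^\gamma=K/e,\qquad e^\gamma-e^{q\gamma}=1.$$

At steps $j=0,\dots,J$, the model stops with logit $0$ or continues with logit $\gamma T_1q^j$. Continuing at step $J$ also ends the response.

Let $n=\lfloor W/\log(1/q)\rfloor$. Choose $J>n$ so large that the response which always continues has probability below $1/K$ throughout $[T_0,T_1]$. This is possible because each continuation probability is at most $\sigma(\gamma T_1/T_0)<1$.

Let $y_j$ be the response that stops at step $j$, and put $\gamma_j=\gamma T_1q^j/T$. Then

$$P_T(y_j)=\frac1{1+e^{\gamma_j}}\prod_{i<j}\frac1{1+e^{-\gamma_i}},\qquad\frac{P_T(y_{j+1})}{P_T(y_j)}=\frac{e^{\gamma_j}}{1+e^{q\gamma_j}}.$$

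The function $s\mapsto e^s-e^{qs}$ is strictly increasing for $s>0$. The ratio is therefore above, equal to, or below $1$ according as $\gamma_j$ is above, equal to, or below $\gamma$.

Put $T^{(j)}=T_1q^j$, which lies in $[T_0,T_1]$ for $0\le j\le n$. Among the responses that stop, $y_j$ and $y_{j+1}$ tie for first place at $T^{(j)}$. For $j\ge1$, the response $y_j$ is alone in first place on $(T^{(j)},T^{(j-1)})$.

**Step 4: The ties are resolvable.** We have $q^{-k}\ge1+k(1-q)$ and $e^{-\gamma(1-q)}=1-e^{-\gamma}$. At $T=T^{(j)}$, it follows that

$$\sum_{i<j}e^{-\gamma_i}\le\sum_{k\ge1}e^{-\gamma q^{-k}}\le e^{-\gamma}\sum_{k\ge1}(1-e^{-\gamma})^k<1.$$

Hence

$$P_T(y_j)=P_T(y_{j+1})>\frac1{e(1+e^\gamma)}=\frac1K.$$

So each $T^{(j)}$ is a resolvable point of the decision boundary. By continuity, each of $y_1,\dots,y_n$ has a resolvable decision region.

As $K\to\infty$, we have $\gamma(1-q)=-\log(1-e^{-\gamma})\sim e^{-\gamma}$. Therefore

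$$R_K\ge n\sim W\gamma e^\gamma\sim\frac WeK\log K.$$

**Step 5: The cost lower bound.** After each stop, append one final bit with logits $(b,0)$. For sufficiently large $b$, every $T^{(j)}$ with $0\le j\le n$ is still resolvable and has margin $0$. Changing $b$ to $b+1$ only after $y_j$ keeps $T^{(j)}$ resolvable and makes its margin positive.

An exact deterministic algorithm must therefore read the distribution after each of $y_0,\dots,y_n$. A rollout reads at most one of these, so $Q_K\ge n+1$. Together with (7), this proves both asymptotics. ∎
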